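\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exam}{Example}[section]

\title{A Short Convergence Proof of the Augmented Lagrangian Method for Cardinality-Constrained Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the safeguarded augmented Lagrangian method for the continuous relaxation of a cardinality-constrained problem. Pang, Xue and Xu proved that, for semialgebraic constraints, its feasible accumulation points are positive approximate Mordukhovich (CC-PAM) stationary. We give a short proof of this theorem under the same hypotheses. The proof uses no Kurdyka-{\L}ojasiewicz exponent, no Carath\'eodory reduction and no auxiliary constraint qualification. Apart from calculus and linear algebra, it needs only the closure properties of semialgebraic functions and the curve selection lemma. An example in two variables shows that the theorem fails for general $C^\infty$ constraints.
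\end{abstract}

\section{Introduction}

Cardinality-constrained optimization problems (CCOP) limit the number of nonzero entries of the decision vector, as is required in portfolio selection and sparse regression. Burdakov et al.\ \cite{BKS} rewrote CCOP as a smooth program with an auxiliary variable $y$. This relaxation problem often violates the standard constraint qualifications, so algorithms applied to it need a convergence theory of their own.

Kanzow et al.\ \cite{KRS1} applied the safeguarded augmented Lagrangian method to the relaxation problem. In \cite{KRS2} they showed that its feasible limit points are approximately Mordukhovich (CC-AM) stationary under a {\L}ojasiewicz-type hypothesis. Such a hypothesis had been used for nonlinear programming by Andreani et al.\ \cite{AMS}. Pang, Xue and Xu \cite{PXX} added sign conditions like those of the positive approximate KKT condition \cite{AFSS}, and obtained the strictly stronger notion of CC-PAM-stationarity (see also \cite{XP}; our numbering and comparisons refer to \cite{PXX}). Their main theorem \cite[Theorem 5.1]{PXX} says that feasible limit points of the method have this property whenever the constraints are semialgebraic. Recent work has taken other directions: \cite{KK} imposes a Polyak-{\L}ojasiewicz inequality, which keeps the multipliers bounded, and \cite{BM} changes the subproblems.

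The proof in \cite{PXX} treats bounded and unbounded penalty parameters separately. In the first case it extracts independent gradients by a Carath\'eodory-type lemma, builds an auxiliary feasible set from five classes of signs, and applies the Mangasarian-Fromovitz condition to that set. In the second case it invokes the Kurdyka-{\L}ojasiewicz (KL) inequality and then splits again, according to whether the multipliers are bounded. We simplify this argument in three ways.

\begin{itemize}
\item We dispense with the KL inequality. For the infeasibility measure $P$ it is enough to know that $P=o(\|\nabla P\|)$, and we prove this by differentiating $\log P$ along one curve. The estimate is the generalized {\L}ojasiewicz inequality of \cite{AMS}. It is also a weak form of the Bochnak-{\L}ojasiewicz inequality, whose derivation by curve selection is classical \cite[Lemma 4.3]{KMP}, \cite[Lemma 2.2.8]{V}. The weak form needs neither exponents nor Puiseux expansions.

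\item We replace the construction in the first case by the identity $(\ker A)^\perp=\operatorname{range}A^T$, applied to a multiplier of least norm. The idea that this multiplier has the right signs is due to Bertsekas and Ozdaglar \cite{BO}.

\item We verify all the sign conditions together, from one asymptotic formula for the multipliers that is valid for any penalty parameters. The update rule for these parameters then enters in a single sentence.
\end{itemize}

Two ideas of the earlier proofs are kept. One is the passage from a bound on $\rho\nabla P$ to $\rho P\to0$, where $\rho$ is the penalty parameter \cite{AMS,KRS2,PXX}. The other is the final distinction between bounded and unbounded multipliers \cite{AFSS,PXX}.

Sect.~2 sets up the problem and proves the gradient estimate. Sect.~3 treats the sequential optimality condition, and Sect.~4 recalls the associated constraint qualification. Sect.~5 contains the convergence theorem and the example, and Sect.~6 concludes. The complete proof of the main theorem consists of the proofs of Lemma~\ref{lem:grad}, Lemma~\ref{lem:sign} and Theorem~\ref{thm:main}.

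Notation: $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\|x\|_0$ counts the nonzero entries of $x$. The positive part $x_+$, the product $x\circ y$ and the minimum of two vectors are taken componentwise, and $e$ is the vector of ones. For a map $q$, the matrix $\nabla q$ has the columns $\nabla q_l$.

\section{Preliminaries}

Let $f:\R^n\to\R$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^p$ be of class $C^1$, and let $\kappa<n$ be an integer. The problem CCOP is
\begin{equation}\label{ccop}
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\|x\|_0\le\kappa,
\end{equation}
and its relaxation problem, in the variable $z=(x,y)\in\R^n\times\R^n$, is
\begin{equation}\label{relax}
\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\circ y=0,\quad n-\kappa-e^Ty\le0,\quad y\le e.
\end{equation}
If $(x,y)$ is feasible for \eqref{relax}, then $y$ has at least $n-\kappa$ nonzero entries, so $x$ is feasible for \eqref{ccop}.

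To handle all multipliers at once, we put $q(x)=(g(x),h(x),x)$. With a feasible point $x^*$ of \eqref{ccop} we associate the closed cone
\[
W=\{w=(\lambda,\mu,\gamma)\in\R^m_+\times\R^p\times\R^n:\ w_l=0\text{ whenever }q_l(x^*)\neq0\}.
\]
Note that $\nabla q(x)w=\nabla g(x)\lambda+\nabla h(x)\mu+\gamma$.

\begin{definition}[\cite{BKS}]
A feasible point $x^*$ of \eqref{ccop} is \emph{CC-M-stationary} if
\begin{equation}\label{M}
\nabla f(x^*)+\nabla q(x^*)w=0
\end{equation}
for some $w=(\lambda,\mu,\gamma)\in W$. A feasible point $(x^*,y^*)$ of \eqref{relax} is \emph{CC-S-stationary} if, in addition, $w$ can be chosen with $\gamma_i=0$ whenever $y_i^*=0$.
\end{definition}

A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities, and a map is semialgebraic if its graph is. Polynomials, the positive part and the Euclidean norm are examples. Sums, products, compositions and partial derivatives of semialgebraic functions are semialgebraic, and so is the set where such a function is positive \cite[Chap.~2]{BCR}. We quote one further textbook fact.

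\begin{lemma}[{Curve selection \cite[Proposition 8.1.13]{BCR}}]\label{lem:curve}
If $z^*$ lies in the closure of a semialgebraic set $D\subseteq\R^N$, then there is a real analytic curve $\zeta:(-1,1)\to\R^N$ with $\zeta(0)=z^*$ and $\zeta(t)\in D$ for $0<t<1$.
\end{lemma}

\begin{lemma}\label{lem:grad}
Let $P:\R^N\to[0,\infty)$ be semialgebraic and $C^1$, with $P(z^*)=0$. Then
\begin{equation}\label{G}
\text{for every }\varepsilon>0,\qquad P(z)\le\varepsilon\|\nabla P(z)\|\quad\text{for all $z$ sufficiently close to }z^*.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise $z^*$ lies in the closure of the semialgebraic set $D=\{P>\varepsilon\|\nabla P\|\}$ for some $\varepsilon>0$. Take $\zeta$ from Lemma~\ref{lem:curve}. For $0<t\le\frac12$ we have $P(\zeta(t))>0$ and
\[
\Big|\frac{d}{dt}\log P(\zeta(t))\Big|\le\frac1\varepsilon\max_{[0,1/2]}\|\zeta'\|.
\]
So $\log P(\zeta(t))$ stays bounded as $t\downarrow0$, which contradicts $P(z^*)=0$.
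\end{proof}

\section{The Sequential Optimality Condition}

\begin{definition}[{\cite[Definition 3.1]{PXX}}]\label{def:pam}
A feasible point $x^*$ of \eqref{ccop} is \emph{CC-PAM-stationary} if there are $x^k\to x^*$ and $w^k\in W$ such that, with $\pi_k=\|(1,w^k)\|_\infty$,
\begin{enumerate}
\item[(i)] $\nabla f(x^k)+\nabla q(x^k)w^k\to0$;
\item[(ii)] $w^k/\pi_k$ converges, and $w_l^kq_l(x^k)>0$ for every $l$ with $\lim_k|w_l^k|/\pi_k>0$.
\end{enumerate}
We then call $\{(x^k,w^k)\}$ a \emph{CC-PAM sequence}. If only (i) is required, $x^*$ is \emph{CC-AM-stationary}.
\end{definition}

In the labelling of \cite{PXX}, (i) is condition (a), membership in $W$ is (b), and (ii) is (c)--(e). We ask explicitly that the limits in (ii) exist, so that no sign condition holds vacuously. It suffices to check the signs for large $k$, since initial terms can be discarded.

\begin{lemma}\label{lem:sign}
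Every CC-M-stationary point is CC-PAM-stationary.
\end{lemma}

\begin{proof}
The solutions $w\in W$ of \eqref{M} form a nonempty closed set; take one of least Euclidean norm. Let $S=\{l:w_l\ne0\}$, and let $A$ be the matrix with columns $\nabla q_l(x^*)$, $l\in S$. If $Au=0$ and $|t|$ is small, then replacing $w_S$ by $w_S+tu$ gives another solution in $W$, so minimality forces $w_S^Tu=0$. Hence $w_S=A^Td$ for some $d\in\R^n$ (take $d=0$ if $S$ is empty). For $l\in S$ we have $q_l(x^*)=0$, and therefore
\[
w_l\,q_l(x^*+d/k)=w_l^2/k+o(1/k)>0\quad\text{for large }k.
\]
Thus $x^k=x^*+d/k$ and $w^k=w$ satisfy (ii). They satisfy (i) by continuity.
\end{proof}

\section{The Constraint Qualification}

This section is needed only for Theorem~\ref{thm:M}. It follows \cite[Sect.~4]{PXX} and is included for completeness. For a feasible point $x^*$ of \eqref{ccop}, let
\[
\Theta(x,\alpha,\beta)=\{\nabla q(x)w:\ w\in W,\ \ w_lq_l(x)\ge\alpha\text{ whenever }|w_l|>\beta\|(1,w)\|_\infty\}.
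\]

\begin{definition}
The point $x^*$ is \emph{CC-PAM-regular} if every limit of vectors $\theta^k\in\Theta(x^k,\alpha_k,\beta_k)$ with $x^k\to x^*$, $\alpha_k\downarrow0$ and $\beta_k\downarrow0$ belongs to $\Theta(x^*,0,0)=\nabla q(x^*)W$.
\end{definition}

\begin{proposition}\label{prop:reg}
If $x^*$ is CC-PAM-stationary and CC-PAM-regular, then it is CC-M-stationary, and $(x^*,\hat y)$ is CC-S-stationary for some $\hat y$.
\end{proposition}

\begin{proof}
Take a CC-PAM sequence and let $L=\{l:\lim_k|w_l^k|/\pi_k>0\}$. The positive numbers
\[
\alpha_k=\min\big(\{1/k\}\cup\{w_l^kq_l(x^k):l\in L\}\big),\qquad
\beta_k=\max\big(\{1/k\}\cup\{|w_l^k|/\pi_k:l\notin L\}\big)
\]
tend to zero, monotonically along a subsequence. The vectors $\nabla q(x^k)w^k\in\Theta(x^k,\alpha_k,\beta_k)$ tend to $-\nabla f(x^*)$, so regularity gives \eqref{M}. For the last assertion put $\hat y_i=1$ if $x_i^*=0$, and $\hat y_i=0$ otherwise.
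\end{proof}

\section{Convergence of the Safeguarded Augmented Lagrangian Method}

We collect the constraints of \eqref{relax} and their multipliers as
\[
c(z)=\big(g(x),\,h(x),\,x\circ y,\,n-\kappa-e^Ty,\,y-e\big),\qquad\Lambda=(\lambda,\mu,\gamma,\delta,\eta).
\]
The map $\Pi(\lambda,\mu,\gamma,\delta,\eta)=(\lambda_+,\mu,\gamma,\delta_+,\eta_+)$ is nonexpansive and positively homogeneous. The infeasibility measure and the augmented Lagrangian are the $C^1$ functions of $z$ given by
\[
P(z)=\tfrac12\|\Pi(c(z))\|^2,\qquad\cL(z,\Lambda,\rho)=f(x)+\tfrac\rho2\|\Pi(c(z)+\Lambda/\rho)\|^2.
\]
We have $\nabla P(z)=\nabla c(z)\Pi(c(z))$. In this notation, \cite[Algorithm 5.1]{PXX} reads as follows.

\begin{alg}[Safeguarded augmented Lagrangian method]\label{alg}\leavevmode

\noindent\textbf{Step 1.} Fix $\rho_0>0$, $\tau>1$, $\sigma>1$, tolerances $\epsilon_k\downarrow0$ and a bounded box
\[
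B=[0,\lambda_{\max}]^m\times[\mu_{\min},\mu_{\max}]^p\times[\gamma_{\min},\gamma_{\max}]^n\times[0,\delta_{\max}]\times[0,\eta_{\max}]^n.
\]
Pick $\bar\Lambda^0\in B$ and let $k=1$.

\noindent\textbf{Step 2.} Find $z^k=(x^k,y^k)$ with $\|\nabla_z\cL(z^k,\bar\Lambda^{k-1},\rho_{k-1})\|\le\epsilon_k$.

\noindent\textbf{Step 3.} Put $\Lambda^k=(\lambda^k,\mu^k,\gamma^k,\delta^k,\eta^k)=\Pi(\rho_{k-1}c(z^k)+\bar\Lambda^{k-1})$.

\noindent\textbf{Step 4.} Put $E_k=\max\{\|U^k\|,\|h(x^k)\|,\|x^k\circ y^k\|,|V^k|,\|R^k\|\}$, where
\begin{gather*}
U^k=\min\{-g(x^k),\ \bar\lambda^{k-1}/\rho_{k-1}\},\qquad V^k=\min\{e^Ty^k-n+\kappa,\ \bar\delta^{k-1}/\rho_{k-1}\},\\
R^k=\min\{e-y^k,\ \bar\eta^{k-1}/\rho_{k-1}\}.
\end{gather*}
Let $\rho_k=\rho_{k-1}$ if $k=1$ or $\tau E_k\le E_{k-1}$, and $\rho_k=\sigma\rho_{k-1}$ otherwise.

\noindent\textbf{Step 5.} Pick any $\bar\Lambda^k\in B$, increase $k$ by one and return to Step 2.
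\end{alg}

Computing the gradient in Step 2 gives
\begin{equation}\label{stat}
(\nabla f(x^k),0)+\nabla c(z^k)\Lambda^k\to0.
\end{equation}
We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 5.1]{PXX}}]\label{thm:main}
Suppose that $g$ and $h$ are semialgebraic. If an accumulation point $z^*=(x^*,y^*)$ of the iterates of Algorithm~\ref{alg} is feasible for \eqref{relax}, then $x^*$ is CC-PAM-stationary.
\end{theorem}

\begin{proof}
Let $k$ run through a subsequence with $z^k\to z^*$; the index $k-1$ still denotes the preceding iteration of the algorithm. Put $w^k=(\lambda^k,\mu^k,\gamma^k\circ y^k)$. The $x$-block of \eqref{stat} is condition (i) of Definition~\ref{def:pam}. Since $B$ is bounded, Step 3 gives
\begin{align}
\Lambda^k&=\rho_{k-1}\Pi(c(z^k))+O(1),\label{Lam}\\
w^k&=\rho_{k-1}\big(g(x^k)_+,\ h(x^k),\ x^k\circ y^k\circ y^k\big)+O(1).\label{w}
\end{align}
We first show that $w_l^k\to0$ whenever $q_l(x^*)\ne0$.

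Let $g_i(x^*)<0$. Then $\bar\lambda_i^{k-1}/\rho_{k-1}\to0$, because either the penalty parameters tend to infinity, or the test in Step 4 is passed from some iteration on and so $U^k\to0$. Hence $\lambda_i^k=\rho_{k-1}\big(g_i(x^k)+\bar\lambda_i^{k-1}/\rho_{k-1}\big)_+=0$ for large $k$.

Let $x_i^*\ne0$. By \eqref{Lam} and \eqref{stat},
\[
\rho_{k-1}\nabla P(z^k)=\nabla c(z^k)\Lambda^k+O(1)=O(1).
\]
As $P$ is semialgebraic and $P(z^*)=0$, Lemma~\ref{lem:grad} yields $\rho_{k-1}P(z^k)\to0$. Since $(x_i^ky_i^k)^2\le2P(z^k)$, we get
\[
x_i^k\,\gamma_i^ky_i^k=\rho_{k-1}(x_i^ky_i^k)^2+\bar\gamma_i^{k-1}x_i^ky_i^k\to0,
\]
and so $\gamma_i^ky_i^k\to0$.

Now replace these vanishing components of $w^k$ by zeros. Then $w^k\in W$, while (i) and \eqref{w} remain true. If $\{w^k\}$ has a cluster point, that point lies in $W$ and solves \eqref{M}, so Lemma~\ref{lem:sign} applies. Otherwise $\pi_k\to\infty$, and we pass to a subsequence on which $w^k/\pi_k$ converges. If $\lim_k|w_l^k|/\pi_k>0$, then $|w_l^k|\to\infty$. By \eqref{w}, $w_l^k$ is within a bounded distance of a nonnegative multiple of $q_l(x^k)$. Hence $w_l^kq_l(x^k)>0$ for large $k$, which is (ii).
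\end{proof}

\begin{rem}
Semialgebraicity served only to obtain \eqref{G}, so the proof also covers the two extensions mentioned in \cite{PXX}. If $P$ satisfies a KL inequality $CP^\theta\le\|\nabla P\|$ with $C>0$ and $\theta\in[0,1)$ at the points near $z^*$ where $P>0$, then $P\le C^{-1}P^{1-\theta}\|\nabla P\|$, and \eqref{G} follows. If $g$ and $h$ are definable in an o-minimal expansion of the real field, then curve selection holds with a $C^1$ curve \cite{DM}, which is all that the proof of Lemma~\ref{lem:grad} uses.
\end{rem}

Theorem~\ref{thm:main} and Proposition~\ref{prop:reg} together give the second convergence result of \cite{PXX}.

\begin{theorem}[{\cite[Theorem 5.2]{PXX}}]\label{thm:M}
If the point $x^*$ in Theorem~\ref{thm:main} is CC-PAM-regular, then it is CC-M-stationary, and $(x^*,\hat y)$ is CC-S-stationary for some $\hat y$.
\end{theorem}

One might hope to shorten the proof further by deriving $\gamma_i^ky_i^k\to0$ from the $y$-block of \eqref{stat} alone, with no hypothesis on $g$ and $h$. The next example rules this out.

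\begin{exam}\label{ex}
Let $\psi:\R\to\R$ be a nonincreasing $C^\infty$ function with $\psi(1)=0$, and consider
\[
\min_{x\in\R^2}\ -x_1\quad\text{s.t.}\quad g(x)=\psi(x_1)-x_2\le0,\quad\|x\|_0\le1.
\]
The pair $x^*=(1,0)$, $y^*=(0,1)$ is feasible for \eqref{relax}. For every $x$ and every $w\in W$, the first component of $\nabla f(x)+\nabla q(x)w$ is $-1+\lambda\psi'(x_1)\le-1$. So $x^*$ is not even CC-AM-stationary. We choose $\psi$ so that a run of Algorithm~\ref{alg} converges to $(x^*,y^*)$.

For large integers $j$, put $a_j=1-1/j$ and define $z(j)=(x_1,x_2,y_1,y_2)$ by
\[
x_1=a_j,\quad y_1=(2^jx_1)^{-1/2},\quad s=x_1^2y_1,\quad y_2=1-y_1-s,\quad x_2=(s/y_2)^{1/2}.
\]
Let $b_j=x_2(1+y_2^2)$. Then $z(j)\to(x^*,y^*)$, $x_2\sim2^{-j/4}$ and $b_j\sim2\cdot2^{-j/4}$. In particular, $b_j$ decreases for $j\ge N$ if $N$ is large. Take a nonincreasing $C^\infty$ function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set
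\[
\psi(t)=\sum_{j\ge N}(b_j-b_{j+1})\,\chi\big(j(j+1)(t-a_j)\big).
\]
The series and all its derivatives converge uniformly. Thus $\psi$ is smooth and nonincreasing, with $\psi(1)=0$, $\psi(a_j)=b_j$ and $\psi'(a_j)=0$ for $j\ge N$. At $z(j)$ we have $g(x)=x_2y_2^2>0$, $1-e^Ty=s>0$ and $y<e$, so
\[
\nabla P(z(j))=\big(x_1y_1^2,\ x_2y_2^2-g(x),\ x_1^2y_1-s,\ x_2^2y_2-s\big)=(2^{-j},0,0,0).
\]
Hence $\nabla_z\cL(z(j),0,2^j)=0$.

Take $\bar\Lambda^k=0$ for all $k$, $\sigma=\tau=2$ and $\rho_0=2^N$. The quantity $E$ of Step 4, evaluated at $z(j)$, is asymptotic to $2^{-j/4}$. For $N$ large it is therefore never halved from $z(j)$ to $z(j+1)$. It follows that $z^1=z(N)$ and $z^k=z(N+k-2)$ for $k\ge2$ form a run of the algorithm, in which the test fails and $\rho_{k-1}=2^{N+k-2}$ for every $k\ge2$. This run converges to $(x^*,y^*)$.
\end{exam}

\section{Final Remarks}

The convergence theorem of Pang, Xue and Xu rests on formula \eqref{Lam}: up to a bounded error, each multiplier is the penalty parameter times the violation of its constraint. The formula bounds $\rho\nabla P$, and it gives every diverging multiplier the correct sign. When the multipliers stay bounded, a multiplier of least norm supplies the signs instead. Semialgebraicity is used once, to remove the multipliers attached to the nonzero entries of $x^*$, and Example~\ref{ex} shows that smoothness cannot replace it there.

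\end{document}
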